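# Sharp Limits of Uniform and Outlier-Robust Diagonal Screening in Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal screening is the usual first step in sparse phase retrieval. Xu and Eldar recently showed that a centered linear preprocessor maximizes its deflection, and analyzed a spherical version for a fixed signal. This paper determines what screening can achieve when one complex Gaussian sensing matrix must serve all unit-norm $k$-sparse signals, possibly with adversarially corrupted intensities. The results are asymptotic, for $\log n\le k\le n^{1-c_0}$ and a fixed tolerance $\epsilon\in(0,1)$ on the leaked energy. Write $\lambda=\log(n/k)$. Without corruption, the centered rules have sample threshold $k^2\lambda^2/(4\epsilon)$. Clipping lowers the threshold to $8k^2\lambda/\epsilon^2$, and no rule that ranks coordinates by a common function of the intensities and their own sensing column does better. With corruption and $m=\Theta(k^2\lambda)$ samples, an explicit two-sided clipping is optimal among all scalar preprocessors, and the critical fraction of outliers is $\epsilon/(e\sqrt{2k\log k})$. Finally, for any $m\ge k$, a fraction $k^{-1/2}$ of outliers defeats every procedure that sees the sensing matrix only through the moduli of its entries.

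## I. Introduction

Sparse phase retrieval is the problem of reconstructing a signal with few nonzero entries from intensity measurements. We work in the complex Gaussian model

$$y_i=|\mathbf a_i^*\mathbf x|^2,\qquad i=1,\dots,m,\tag{1}$$

with independent $\mathbf a_i\sim\mathcal{CN}(0,\mathbf I_n)$ and a $k$-sparse unit vector $\mathbf x$. Many algorithms start by keeping the $k$ largest diagonal entries of $\frac1m\sum_i f(y_i)\mathbf a_i\mathbf a_i^*$ [2], [3]. The signal energy outside the selected set is called the leaked energy. It is a lower bound on the squared error of every initializer supported on that set.

Xu and Eldar [1] posed the choice of $f$ as a design problem. They proved that $f(y)=y-1$ maximizes a deflection quotient. For its spherical counterpart, they bounded the leaked energy by $\epsilon$ with a sample size whose leading term is $O(k^2\log n/\epsilon^2)$. That guarantee concerns exact intensities and a signal chosen independently of the sensing vectors.

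A sensing matrix, however, is usually built once and used for many signals, and some of its readings may be wrong. Earlier work shows that both issues matter. Greedy methods in linear compressed sensing can succeed for each signal without succeeding for all [4]. Chen and Maleki [5] use a truncated diagonal screen in an instance-optimal algorithm for real sparse phase retrieval. Dense phase retrieval tolerates a constant fraction of outliers [6]. On the converse side, the order $k^2\log n$ is necessary for diagonal thresholding in sparse PCA [7]. We know of no sharp threshold, or optimal design, for uniform or corrupted diagonal screening.

This leads to the question studied here: how far can the guarantee of [1] be strengthened, and which design reaches the limit? We make three contributions, in the regime stated in the abstract.

1. **Exact Limits and Optimal Designs:** For $m=\Theta(k^2\lambda)$, we compute the limiting worst-case leaked energy of bounded Lipschitz preprocessors (Theorem 1). Clipped linear preprocessors are optimal among all coordinatewise rules on clean data (Theorem 2), and among all scalar preprocessors under corruption (Theorem 3).
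2. **A Sharp Counterexample for the Centered Rules:** For a uniform guarantee, the centered Gaussian and spherical rules of [1] lose a factor of order $\log(n/k)$. We give an explicit bad signal and a matching upper bound (Theorem 4).
3. **A Barrier to Robustification:** No procedure based on the intensities and the diagonals of the matrices $\mathbf a_i\mathbf a_i^*$ survives a fraction $k^{-1/2}$ of outliers, for any $m\ge k$ (Theorem 5).

Several ingredients have precedents. Clipping as the solution of a robust design problem goes back to Huber and Hampel [8], [9]. Coordinatewise robust mean estimators are known to lose the square root of the dimension [10]. Alignment with a single sensing vector is a known obstacle to uniform fourth-moment bounds [11], [12]. Our converse uses the spread theorem of Frankston, Kahn, Narayanan and Park [13], which builds on [14]. It lets us find a bad signal without assuming any regularity of the screening rule.

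Section II sets up the problem, and Section III states the results. Section IV proves the design results. Section V discusses their scope, and Section VI concludes. The appendices contain the remaining proofs.

## II. Preliminaries and Worst-Case Screening Setup

Throughout, $n\to\infty$ and, for a fixed $c_0>0$,

$$\log n\le k\le n^{1-c_0},\qquad \lambda:=\log(n/k).\tag{2}$$

Thus $c_0\log n\le\lambda\le k$. "With high probability" means with probability tending to one. The constants $c,C$ do not depend on $n$.

### A. Screening Rules

Let $W_{ij}=|a_{ij}|^2$, and let $\mathbf c_j=(a_{ij})_{i\le m}$ be the $j$th sensing column. A rule receives reported intensities $\tilde{\mathbf y}\in[0,\infty)^m$ and returns a set $\widehat S$ of $k$ indices. A score-based rule keeps the $k$ largest scores, with ties going to the smaller index. We consider three classes.

- A *preprocessor rule* uses $s_j=\frac1m\sum_i f(\tilde y_i)W_{ij}$.
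- A *coordinatewise rule* uses $s_j=F(\tilde{\mathbf y},\mathbf c_j)$ for an arbitrary measurable real function $F$. This includes data-dependent weights, trimmed scores and marginal likelihood ratios.
- A *modulus-only rule* is any, possibly randomized, function of $\tilde{\mathbf y}$ and $(W_{ij})$.

Up to a common shift and scale, the four *centered rules* of [1] are

$$s_j=\frac1m\sum_i w_iW_{ij},\qquad w_i=\frac1{R_i}\Big(\frac{\tilde y_i}{R_i}-\hat e\Big).\tag{3}$$

Here $R_i=1$ (Gaussian) or $R_i=\|\mathbf a_i\|_2^2/n$ (spherical), and $\hat e=1$ (oracle) or $\hat e=\frac1m\sum_i\tilde y_i$ (plug-in).

### B. Worst-Case Design Criterion

For a corruption fraction $\eta\ge0$, define

$$\mathcal E_\eta:=\sup_{\mathbf x,\tilde{\mathbf y}}\ \sum_{j\notin\widehat S}|x_j|^2 .$$

The supremum is over all $k$-sparse unit vectors $\mathbf x$ and all $\tilde{\mathbf y}$ that differ from (1) in at most $\eta m$ entries. Both may depend on the sensing vectors.

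Let $Y\sim\mathrm{Exp}(1)$. We write $\beta_f=\mathbb E[(Y-1)f(Y)]$, $\|f\|_2^2=\mathbb E f(Y)^2$ and $\operatorname{osc}f=\sup f-\inf f$. By [1, Proposition 1],

$$\mathbb E[f(y_i)(W_{ij}-1)]=\beta_f|x_j|^2.\tag{4}$$

### C. The Clipped Family

For $r\in(0,1/e)$, let $t_+=\log(1/r)$, and let $t_-\in(0,1)$ solve $t_--1+e^{-t_-}=r$. These levels satisfy $\mathbb E(Y-t_+)_+=\mathbb E(t_--Y)_+=r$. Define

$$f_r(y):=\min\{\max\{y,t_-\},t_+\}-1,\qquad q(r):=\|f_r\|_2 .$$

The function $q$ decreases continuously from $1$ to $0$ on $(0,1/e)$, and we set $q(0)=1$. We will use the decomposition

$$y-1=f_r(y)+(y-t_+)_+-(t_--y)_+ .\tag{5}$$

Multiplying (5) by $f_r$ and taking expectations gives

$$\beta_{f_r}=q(r)^2+r\operatorname{osc}f_r.\tag{6}$$

### D. Laguerre Coordinates

The Laguerre polynomials $L_p$ form an orthonormal basis for $\mathrm{Exp}(1)$ and satisfy $|L_p(t)|\le e^{t/2}$ for $t\ge0$ [15]. A law $\mu$ on $[0,\infty)$ with an exponential moment is determined by its moments. Parseval's identity therefore gives

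$$\chi^2(\mu\,\|\,\mathrm{Exp}(1))=\sum_{p\ge1}\Big(\int L_p\,d\mu\Big)^2.\tag{7}$$

For $g\sim\mathcal{CN}(0,1)$, the polynomial $(-1)^pp!\,L_p(|g|^2)$ is the Wick product $:\!g^p\bar g^p\!:$ [16]. Consequently, for fixed $g\in\mathbb C$, $\pi_0\in[0,1]$ and $z\sim\mathcal{CN}(0,1)$,

$$\mathbb E\,L_p\big(|\sqrt{\pi_0}\,g+\sqrt{1-\pi_0}\,z|^2\big)=\pi_0^pL_p(|g|^2).\tag{8}$$

## III. Main Results

We first evaluate bounded preprocessors, then optimize the design, and finally treat the centered and modulus-only rules. Condition (2) is assumed in every statement. Theorems 1–3 use the scaling

$$\frac m{k^2\lambda}\to\kappa\in(0,\infty),\qquad \eta\sqrt{2k\log k}\to\delta\in[0,\infty),\qquad \sigma:=\sqrt{8/\kappa}.\tag{9}$$

### A. Exact Worst-Case Leakage

**Theorem 1 (Bounded preprocessors).** *Assume (9). Let $f$ be a fixed bounded function with $\beta_f>0$ such that $z\mapsto f(|z|^2)$ is Lipschitz on $\mathbb C$. Then, in probability,*

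$$\mathcal E_\eta\to\min\{1,\mathcal R(f)\},\qquad \mathcal R(f):=\frac{\sigma\|f\|_2+\delta\operatorname{osc}f}{\beta_f}.$$

When $\mathbb Ef(Y)=0$, the deflection quotient of [1] is $Q_f=\beta_f^2/(2\|f\|_2^2)$. For such $f$, Theorem 1 gives this quotient an exact operational meaning: on clean data, the uniform sample threshold is $4k^2\lambda/(\epsilon^2Q_f)$.

### B. Optimal Designs

If $\delta=0$, then $\mathcal R(f_r)\to\sigma$ as $r\to0$, by (6). The next theorem shows that no coordinatewise rule improves on this value.

**Theorem 2 (Converse on clean data).** *Assume (9) with $\eta=0$. For every sequence of coordinatewise rules and every fixed $\epsilon<\min\{1,\sigma\}$, we have $\mathcal E_0>\epsilon$ with high probability.*

Under corruption, the optimum is attained at finite clipping levels.

**Theorem 3 (Optimal robust preprocessor).** *Assume (9) with $\delta>0$. Let $r\in(0,1/e)$ be the unique solution of $r/q(r)=\delta/\sigma$, and set*

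$$\mathcal R^\star:=\frac\delta r=\frac\sigma{q(r)}.$$

*The preprocessor $f_r$ satisfies $\mathcal E_\eta\to\min\{1,\mathcal R^\star\}$ in probability. Conversely, consider any sequence of measurable preprocessors, bounded or not. For every fixed $\epsilon<\min\{1,\mathcal R^\star\}$, it has $\mathcal E_\eta>\epsilon$ with high probability.*

Solving for the sample size gives the following form of these results.

**Corollary 1 (Sample threshold).** *Fix $\epsilon\in(0,1)$ and assume (9). If $\delta<\epsilon/e$, put*

$$\kappa^\star=\frac8{\epsilon^2\,q(\delta/\epsilon)^2}.$$

*For $\kappa>\kappa^\star$, some clipped preprocessor achieves $\mathcal E_\eta\le\epsilon$ with high probability. For $\kappa<\kappa^\star$, every preprocessor has $\mathcal E_\eta>\epsilon$ with high probability. If $\delta\ge\epsilon/e$, every preprocessor fails in this sense for every finite $\kappa$.*

As $\delta/\epsilon$ grows from $0$ to $1/e$, the optimal design changes, after rescaling, from the centered linear function $y-1$ to the one-bit function $\mathbf 1\{y>1\}-1/e$.

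### C. The Centered Rules

The threshold formula following Theorem 1 fails at the maximizer of $Q_f$.

**Theorem 4 (Uniform threshold of the centered rules).** *Suppose that $\liminf m/(k^2\lambda)>0$ and $m/(k^2\lambda^2)\to\kappa'\in[0,\infty)$. Each of the four rules in (3) satisfies, in probability,*

$$\mathcal E_0\to\min\Big\{1,\frac1{4\kappa'}\Big\},$$

*where $1/0=\infty$.*

The bad signal is a normalized restriction of one sensing vector. The theorem reverses an ordering in [1]. The preprocessor $\frac12-e^{-y}$ has smaller deflection than $y-1$, but its uniform threshold is $\frac{32}3k^2\lambda/\epsilon^2$ rather than $k^2\lambda^2/(4\epsilon)$. Spherical normalization does not remove the extra logarithm.

### D. A Barrier for All Modulus-Only Rules

One might try to tolerate more outliers by taking more samples or by processing the diagonal entries jointly. At most a factor of order $\sqrt{\log k}$ can be gained in this way.

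**Theorem 5 (Vanishing breakdown point).** *If $m\ge k$ and $\eta\ge k^{-1/2}$, then every sequence of modulus-only rules has $\mathcal E_\eta\to1$ in probability. The failure occurs already for a flat signal drawn independently of the sensing vectors.*

## IV. Proofs of Design Results

We use two supporting lemmas, proved in Appendix A. For $\mathbf u\in\{0,\pm1\}^n$, define the contrast

$$V_i=V_i(\mathbf u):=\sum_j u_j(W_{ij}-1).$$

Let $\mathcal C$ be the set of pairs $(\mathbf x,\mathbf u)$ with $\|\mathbf x\|_2=1$ and $|\operatorname{supp}\mathbf x\cup\operatorname{supp}\mathbf u|\le2k$. Put $U_b=\sqrt{2bk\log k}$ for $b=1,2$.

**Lemma 1 (Uniform contrast bounds).** *Suppose $\liminf m/(k^2\lambda)>0$. Let $f$, which may depend on $n$, satisfy $\|f\|_2=O(1)$ and $\|f\|_\infty=O(\log k)$. Suppose that $z\mapsto f(|z|^2)$ has Lipschitz constant $o(\sqrt m/k)$. With high probability, uniformly over $\mathcal C$,*

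$$\frac1m\sum_i(|V_i|-U_b)_+\le\frac{Ck^{(1-b)/2}}{\sqrt{\log k}},\qquad b=1,2,\tag{10}$$

$$\Big|\frac1m\sum_i f(y_i)V_i-\beta_f\sum_j u_j|x_j|^2\Big|\le\sqrt{\frac{8k^2\lambda}m}\,\|f\|_2+o(1).\tag{11}$$

**Lemma 2 (Finding a tuple).** *Let $\gamma$ be the standard Gaussian law on $\mathbb C^m$, and let $D\ge1$. Let $\nu$ be a law on $\ell$-tuples, concentrated on a set $\mathcal G$. Suppose that its marginal on every $J\subseteq\{1,\dots,\ell\}$ is at most $D^{|J|}\gamma^{\otimes J}$. For large $\ell$, a sample of $\lceil C\ell D\log\ell\rceil$ independent points from $\gamma$ contains, with probability at least $1/3$, distinct points that form a tuple in $\mathcal G$. The constant $C$ is absolute.*

We also need to decouple a contrast from the intensity. Let $g=\mathbf x^*\mathbf a_i$, let $g'$ be an independent $\mathcal{CN}(0,1)$ variable, and put $\mathbf a'=\mathbf a_i+(g'-g)\mathbf x$. Then $\mathbf a'$ is standard Gaussian and independent of $g$. If $V'$ is the contrast computed from $\mathbf a'$, then

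$$V_i-V'=2\operatorname{Re}\big[(g-g')\,\mathbf a'^*\operatorname{diag}(\mathbf u)\mathbf x\big]+|g-g'|^2\sum_j u_j|x_j|^2.\tag{12}$$

The right side has subexponential norm bounded by an absolute constant.

### A. Choosing the Signal

We want support columns that look unusually weak and non-support columns that look unusually strong. The difficulty is that changing one support column changes every intensity, and hence every score. The following lemma resolves this dependence.

Fix $\epsilon\in(0,1)$ and $\zeta\in(0,1/5)$. Let $v$, which may depend on $n$, satisfy $|v(y)|\le C(1+y)$ and $\limsup\|v\|_2<\sigma/2$. For $\max_i y_i\le2\log m$ and large $n$, define two laws on $\mathbb C^m$:

$$P_{\mathbf y}=\bigotimes_i\mathcal{CN}\Big(0,1+\frac{\epsilon(y_i-1)-v(y_i)}k\Big),\qquad P'_{\mathbf y}=\bigotimes_i\mathcal{CN}\Big(0,1+\frac{v(y_i)}k\Big).$$

**Lemma 3 (Selection).** *Assume (9). Let $\mathcal Y\subseteq[0,2\log m]^m$ have probability $1-o(1)$ under $\mathrm{Exp}(1)^{\otimes m}$. Let $B_{\mathbf y},B'_{\mathbf y}\subseteq\mathbb C^m$ be jointly measurable families such that*

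$$P_{\mathbf y}(B_{\mathbf y})\ge1-\zeta,\qquad P'_{\mathbf y}(B'_{\mathbf y})\ge\zeta\qquad(\mathbf y\in\mathcal Y).$$

*There is a deterministic $d<k$, with $d=k-O(1)$, such that with high probability some signal $\mathbf x$ has the following properties.*

1. *It is supported on indices larger than $n/2$. It equals $\sqrt{\epsilon/k}$ on a set $M$ of size $d$, and has one further entry $\sqrt{1-d\epsilon/k}$.*
2. *Its intensity vector $\mathbf y$ lies in $\mathcal Y$, and $\mathbf c_j\in B_{\mathbf y}$ for all but $4\zeta k$ indices $j\in M$.*
3. *At least $k$ indices $j\le n/2$ satisfy $\mathbf c_j\in B'_{\mathbf y}$.*

*Proof.* **Step 1: Likelihood ratios.** Since $\sigma^2/4=2/\kappa$, we can fix a large integer $h$ and numbers $t_0<t<1$ with

$$\Big(\frac h{h-1}\Big)^2\,\frac\kappa2\,\limsup\|v\|_2^2<t_0 .$$

By Chebyshev's inequality, we may shrink $\mathcal Y$ so that $\frac1m\sum_i v(y_i)^2\le\|v\|_2^2+o(1)$ on it. Set

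$$\alpha_i=1-\frac h{h-1}\cdot\frac{v(y_i)}k .$$

Since $\log m=O(\log k)$, we have $\max_i|\alpha_i-1|\to0$ on $\mathcal Y$.

Under $\bigotimes_i\mathcal{CN}(0,\alpha_i)$, the log-likelihood ratio against $\gamma$ has the law of $\sum_i[(\alpha_i-1)X_i-\log\alpha_i]$, with independent $X_i\sim\mathrm{Exp}(1)$. Uniformly on $\mathcal Y$, for large $n$, its mean and variance satisfy

$$\sum_i(\alpha_i-1-\log\alpha_i)\le t_0\lambda,\qquad \sum_i(\alpha_i-1)^2=O(\lambda).\tag{13}$$

**Step 2: A change of law that preserves the intensities.** Let $d=h\lfloor(k-1)/h\rfloor$ and $\rho=\epsilon/k$. Start with $d+1$ independent standard columns. One carries the coefficient $\sqrt{1-d\rho}$. The other $d$, which we call light, carry $\sqrt\rho$. Divide the light columns into groups of size $h$, and write the $m\times h$ matrix of a group $G$ as

$$h^{-1/2}\,\mathbf z_G\mathbf 1^\top+\mathbf Z_G,\qquad \mathbf Z_G\mathbf 1=0 .$$

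Let $\mathcal U$ consist of the remaining column and all the vectors $\mathbf z_G$. Then $\mathcal U$ determines $\mathbf y$. The matrices $\mathbf Z_G$ are independent of $\mathcal U$ and of each other, and their rows are standard Gaussian on $\mathbf 1^\perp$.

Condition $\mathcal U$ on $\mathbf y\in\mathcal Y$, and multiply row $i$ of every $\mathbf Z_G$ by $\sqrt{\alpha_i}$. This does not change $\mathbf y$.

Fix $\mathcal U$ and a nonempty $J\subseteq G$. The scaling multiplies the covariance of row $i$ of the columns in $J$ by $\alpha_i$, and preserves its mean. This covariance has rank $\min\{|J|,h-1\}$. The corresponding log-likelihood ratio is therefore a sum of that many independent copies of the variable in Step 1. By (13) and Chebyshev's inequality, with conditional probability $1-o(1)$ it is at most $|J|t\lambda$ for all nonempty $J\subseteq G$.

Given $\mathcal U$, condition each group separately on this event. The groups remain conditionally independent. The conditional marginal on $J\subseteq G$ is now at most $2e^{|J|t\lambda}$ times the original conditional marginal.

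Call the resulting law $\nu_0$. Multiply these bounds over the groups and integrate over $\mathcal U$, whose density with respect to its original law is at most $2$. For every set $J$ of positions, we obtain

$$(\nu_0)_J\le2\,(2e^{t\lambda})^{|J|}\,\gamma^{\otimes J}.\tag{14}$$

**Step 3: The law of one light column.** The conditioning of its group changes this law by $o(1)$ in total variation, so we may ignore that conditioning here. Given the variables $g_i=\mathbf x^*\mathbf a_i$, the entries of the column are independent Gaussians. Entry $i$ has mean $\sqrt\rho\,g_i$ and variance

$$\Big(\frac1h-\rho\Big)+\alpha_i\Big(1-\frac1h\Big)=1-\rho-\frac{v(y_i)}k .$$

Given only $\mathbf y$, the phases of the $g_i$ are independent and uniform. Entry $i$ is thus circularly symmetric, with second moment $\mu_i=1+\rho(y_i-1)-v(y_i)/k$.

Apply (8) with $\pi_0=\rho y_i/\mu_i$ and $|g|=1$. Since $L_1(1)=0$, equation (7) bounds the $\chi^2$-divergence of this entry from $\mathcal{CN}(0,\mu_i)$ by $C(\rho y_i)^4$. The sum over $i$ is $O(mk^{-4}\log^4m)=o(1)$, because $m=O(k^3)$. Hence the conditional law of the column is within $o(1)$ of $P_{\mathbf y}$ in total variation.

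**Step 4: Finding the support.** Under $\nu_0$, each light column lies outside $B_{\mathbf y}$ with probability at most $2\zeta$ for large $n$. By Markov's inequality, property 2 has probability at least $1/2$. Condition $\nu_0$ on that property. By (14), Lemma 2 applies with $\ell=d+1$ and $D=8e^{t\lambda}$.

Condition (2) gives $n/(kD\log k)\to\infty$. The columns with index larger than $n/2$ therefore split into a diverging number of independent batches of the size required by Lemma 2. With high probability, some batch contains a tuple with properties 1 and 2.

**Step 5: Finding the competitors.** The columns with $j\le n/2$ are independent of the chosen tuple. The calculation in Step 1 also shows that $\log(dP'_{\mathbf y}/d\gamma)\le t\lambda$ with $P'_{\mathbf y}$-probability $1-o(1)$. Therefore

$$\gamma(B'_{\mathbf y})\ge\tfrac12\zeta e^{-t\lambda}.$$

The number of these columns in $B'_{\mathbf y}$ is binomial with mean at least $cke^{(1-t)\lambda}$. It exceeds $k$ with high probability. ∎

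### B. Proof of Theorem 2

Let $0<\epsilon<\min\{1,\sigma\}$ and take $v(y)=\epsilon(y-1)/2$. Then $\|v\|_2<\sigma/2$, and the two laws coincide: $P_{\mathbf y}=P'_{\mathbf y}$.

Let $\tau_{\mathbf y}$ be the smallest $(1-\zeta)$-quantile of $F(\mathbf y,\cdot)$ under this law. Apply Lemma 3 with

$$B_{\mathbf y}=\{F(\mathbf y,\cdot)\le\tau_{\mathbf y}\},\qquad B'_{\mathbf y}=\{F(\mathbf y,\cdot)\ge\tau_{\mathbf y}\}.$$

Every $j\in M$ with $\mathbf c_j\in B_{\mathbf y}$ is outranked by $k$ indices from the first half, which also win all ties. Hence $\mathcal E_0\ge\epsilon(d/k-4\zeta)$ with high probability. Since $\epsilon<\min\{1,\sigma\}$ and $\zeta$ were arbitrary, the theorem follows. ∎

### C. Choosing the Outliers

Let $\|f\|_\infty\le1$. Choose quantiles $f_-\le f_+$ such that

$$\mathbb P(f(Y)<f_-)\le\zeta\le\mathbb P(f(Y)\le f_-),\qquad \mathbb P(f(Y)>f_+)\le\zeta\le\mathbb P(f(Y)\ge f_+).$$

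Define $\omega=\max\{\sup f-f_-,\ f_+-\inf f\}$.

**Lemma 4 (Combined attack).** *Assume (9), and fix $\epsilon\in(0,1)$ and $\zeta\in(0,1/5)$. Let $f$, which may depend on $n$, be measurable with $\|f\|_\infty\le1$. Suppose that, for all large $n$,*

$$\sigma\|f\|_2+\delta\omega-\epsilon\beta_f\ge(2\sigma+5\delta+5)\zeta.\tag{15}$$

*Then $\mathcal E_\eta\ge\epsilon(1-5\zeta)$ with high probability.*

*Proof.* Put $D_i=f(\tilde y_i)-f(y_i)$. Up to a shift common to all $j$, we have $ks_j=N_j+E_j$, where

$$N_j=\frac km\sum_i f(y_i)(W_{ij}-1),\qquad E_j=\frac km\sum_i D_i(W_{ij}-1).$$

**Step 1: The clean part.** Take

$$v=\frac{(1-\zeta)\sigma}2\cdot\frac f{\max\{\|f\|_2,\zeta\}},\qquad \Gamma:=\mathbb E[f(Y)v(Y)]\ge\frac\sigma2(\|f\|_2-2\zeta).$$

For $\mathbf y$ in a set of probability $1-o(1)$, the statistic $N_j$ has mean $\epsilon\beta_f-\Gamma+o(1)$ under $P_{\mathbf y}$, and mean $\Gamma+o(1)$ under $P'_{\mathbf y}$. Its variance is $O(k^2/m)=o(1)$ under both laws.

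Lemma 3 therefore gives a signal and a set $T$ of $d$ non-support indices such that

$$N_j\le\epsilon\beta_f-\Gamma+\zeta\ \text{ for all but $4\zeta k$ indices } j\in M,\qquad N_j\ge\Gamma-\zeta\ \text{ for } j\in T.\tag{16}$$

**Step 2: An attack for a fixed signal and a fixed $T$.** If $\delta=0$, corrupt nothing and go to Step 4. Otherwise, fix a signal of the form in Lemma 3 and a set $T$ of $d$ non-support indices. Let $V_i=V_i(\mathbf 1_T-\mathbf 1_M)$.

Suppose first that $\omega=\sup f-f_-$. Call row $i$ eligible if $f(y_i)\le f_-$ and $V_i\ge(1-\zeta)U_1$. The variable $V'$ in (12) is independent of $y_i$ and is a sum of $d$ independent Laplace variables of variance $2$. By (12) and the Berry–Esseen theorem, a row is eligible with probability at least

$$\zeta\,\mathbb P\big(V'\ge(1-\zeta)U_1+\log^2k\big)-2e^{-c\log^2k}=k^{-(1-\zeta)^2/2+o(1)}\gg\eta .$$

Using independent coins, thin the eligible rows so that each row is selected with probability exactly $(1-\zeta)\eta$. On the selected rows, report a value $y^\circ$ with $f(y^\circ)\ge\max\{\sup f-\zeta,f_-\}$.

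If instead $\omega=f_+-\inf f$, use the rows with $f(y_i)\ge f_+$ and $V_i\le-(1-\zeta)U_1$. Report a value with $f(y^\circ)\le\min\{\inf f+\zeta,f_+\}$.

In both cases, $D_iV_i\ge(\omega-\zeta)_+(1-\zeta)U_1$ on the selected rows. By symmetry, $\mathbb EE_j$ takes one value $e_T$ on $T$ and one value $e_M$ on $M$. Since $\omega\le2$,

$$e_T-e_M=\frac kd\,\mathbb E[D_iV_i]\ge(1-\zeta)^2\eta U_1(\omega-\zeta)_+\ge\delta(\omega-5\zeta)-o(1).\tag{17}$$

**Step 3: The attack works for all choices at once.** By the Chernoff bound, more than $\eta m$ rows are selected with probability at most $e^{-c\eta m}$.

Let $\mathbf u$ be any sign vector on $M\cup T$. The variable $V_i(\mathbf u)/\sqrt k$ has bounded subexponential norm, and $\mathbb P(D_i\neq0)\le\eta$. The Cauchy–Schwarz inequality gives

$$\mathbb E|D_iV_i(\mathbf u)|^p\le\sqrt\eta\;p!\,(C\sqrt k)^p,\qquad p\ge2 .$$

By Bernstein's inequality, $\frac1m\sum_iD_iV_i(\mathbf u)$ deviates from its mean by more than $k^{-1/10}$ with probability at most $2\exp(-ck^{21/20}\lambda)$.

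There are at most $e^{3k\lambda}$ choices of the signal, $T$ and $\mathbf u$. Both failure probabilities survive a union bound over these choices. Thus, with high probability, for every signal of this form and every $T$, the attack respects the budget and

$$\sum_{j\in M\cup T}|E_j-\mathbb EE_j|\le k^{9/10}.\tag{18}$$

In particular, this holds for the pair found in Step 1.

**Step 4: The ranking.** Discard the exceptional indices in (16). By (18), we may also discard the $o(k)$ indices with $|E_j-\mathbb EE_j|>\zeta$. For every remaining $j'\in T$ and $j\in M$,

$$k(s_{j'}-s_j)\ge\sigma\|f\|_2+\delta\omega-\epsilon\beta_f-(2\sigma+5\delta+4)\zeta-o(1)>0 .$$

There are $k-o(k)$ such indices $j'$, so only $o(k)$ of the remaining indices of $M$ can be selected. At least $(1-4\zeta)k-o(k)$ indices of $M$ are missed, and each carries energy $\epsilon/k$. ∎

### D. Proofs of Theorems 1 and 3

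*Theorem 1, upper bound.* Consider any signal with support $S$ and any admissible $\tilde{\mathbf y}$. Let $M=S\setminus\widehat S$. Choose $T\subseteq\widehat S\setminus S$ with $|T|=|M|$, and put $\mathbf u=\mathbf 1_T-\mathbf 1_M$. Then $(\mathbf x,\mathbf u)\in\mathcal C$.

Every index of $T$ outranks every index of $M$. Hence Lemma 1 gives, uniformly over these choices,

$$\begin{aligned}0\le\frac1m\sum_i f(\tilde y_i)V_i&\le\frac1m\sum_i f(y_i)V_i+\operatorname{osc}f\,\Big[\eta U_1+\frac1m\sum_i(|V_i|-U_1)_+\Big]\\&\le-\beta_f\|\mathbf x_M\|_2^2+\sigma\|f\|_2+\delta\operatorname{osc}f+o(1).\end{aligned}$$

Therefore $\mathcal E_\eta\le\mathcal R(f)+o(1)$ with high probability.

*Theorem 1, lower bound.* Rescale so that $\|f\|_\infty=1$. Since $f$ is continuous, $\omega\to\operatorname{osc}f$ as $\zeta\to0$. For each $\epsilon<\min\{1,\mathcal R(f)\}$, condition (15) thus holds for all small $\zeta$. Lemma 4 completes the proof. ∎

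*Theorem 3.* By (6), $\mathcal R^\star\beta_{f_r}=\sigma q(r)+\delta\operatorname{osc}f_r$. Hence $\mathcal R(f_r)=\mathcal R^\star$, and the first claim follows from Theorem 1.

For the converse, fix $0<\epsilon<\min\{1,\mathcal R^\star\}$. We first reduce to bounded preprocessors. For each $n$, there are finitely many signals of the form in Lemma 3. Choose $K_n$ so large that, with high probability, all their clean intensities lie in $\mathcal D=\{y:|f(y)|\le K_n\}$. Outside $\mathcal D$, replace $f$ by one of its values on $\mathcal D$. The reported value $y^\circ$ can then be chosen in $\mathcal D$, so the attack has the same effect on both preprocessors.

If the modified preprocessor is zero, it misses these signals entirely. Otherwise, rescale it so that $\|f\|_\infty=1$. By (5), the Cauchy–Schwarz inequality and the definition of the quantiles,

$$\beta_f\le q(r)\|f\|_2+r(f_+-f_-)+C\sqrt\zeta .$$

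Put $\Theta=\sigma\|f\|_2+\delta\omega$. Since $\omega\ge f_+-f_-$, we obtain $\mathcal R^\star\beta_f\le\Theta+C\sqrt\zeta$, with $C$ independent of $f$ and $\zeta$.

Moreover, $\omega\ge\frac12\operatorname{osc}f$ and $\|f\|_2+\operatorname{osc}f\ge1$. Thus $\Theta\ge\min\{\sigma,\delta/2\}$, and

$$\Theta-\epsilon\beta_f\ge\Big(1-\frac\epsilon{\mathcal R^\star}\Big)\min\{\sigma,\delta/2\}-C\sqrt\zeta .$$

This implies (15) for all small $\zeta$. Apply Lemma 4, let $\zeta\to0$, and let $\epsilon$ increase to $\min\{1,\mathcal R^\star\}$. ∎

## V. Discussion

### A. Origin of the Constants

A support coordinate with energy $\epsilon/k$ raises its centered score by about $\epsilon\sqrt m/k$ standard deviations. Choosing $k$ columns out of $n$ can move a score by $\sqrt{2\lambda}$ standard deviations. Lemma 3 shows that this shift is available downward on the support and upward off the support at the same time. Equating $\epsilon\sqrt m/k$ with $2\sqrt{2\lambda}$ gives the constant $8$.

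Outliers act differently. The contrast between $k$ support columns and $k$ competitors fluctuates on the scale $\sqrt{2k}$, while its correlation with $f(y_i)$ is of order one. Corrupting the rows with the most extreme contrast therefore has an effect of size $\eta\sqrt{2k\log k}$.

### B. Scope of the Results

The results are asymptotic, and several error terms decay only logarithmically. In particular, the leading-order threshold in Theorem 4 exceeds the optimal clean threshold only when $\lambda>32/\epsilon$. We therefore make no claim about their ordering at the dimensions simulated in [1], and we report no experiments.

The clipped designs assume that the signal norm is known. Theorem 2 does not cover scores that also use the row norms, although Theorems 4 and 5 cover the spherical rules in (3). Under corruption, the sharp converse is proved for scalar preprocessors with $m=\Theta(k^2\lambda)$. For general modulus-only rules or larger sample sizes, we prove only Theorem 5.

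## VI. Conclusion

In the regime (2), we determined how far diagonal screening extends to all signals at once and to corrupted intensities. The deflection quotient gives the exact clean threshold for bounded, Lipschitz, mean-zero preprocessors, but its unbounded maximizer loses a logarithmic factor. Clipping removes this loss, and it is optimal among scalar preprocessors under corruption at the scale $m=\Theta(k^2\lambda)$. A screening procedure that tolerates a constant fraction of adversarial outliers must use the phases of the sensing vectors. It remains open whether the converse in Theorem 3 extends to all coordinatewise rules.

## Appendix A: Proofs of Supporting Lemmas

### A. Proof of Lemma 1

The number of pairs $(J,\mathbf u)$ with $|J|=2k$ and $\operatorname{supp}\mathbf u\subseteq J$ is

$$\mathcal N=\binom n{2k}3^{2k}=e^{(2+o(1))k\lambda}.$$

For $|\theta|\le1/2$, we have $\log\mathbb Ee^{\theta V_i}\le k\theta^2+2k|\theta|^3$. Take $\theta=U_b/(2k)$. For large $k$ and all $s\ge0$,

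$$\mathbb P(|V_i|>U_b+s)\le3k^{-b/2}e^{-\theta s}.\tag{19}$$

It follows that $\mathbb E\exp\big(\frac\theta2(|V_i|-U_b)_+\big)\le1+3k^{-b/2}$. By Markov's inequality, outside an event of probability $e^{-3k\lambda}$,

$$\frac1m\sum_i(|V_i|-U_b)_+\le\frac2\theta\Big(3k^{-b/2}+\frac{3k\lambda}m\Big).$$

Since $k\lambda/m=O(1/k)$, a union bound proves (10).

For (11), let $\bar V_i$ be $V_i$ clipped to $[-U_2,U_2]$. By (10) and (19), replacing $V_i$ by $\bar V_i$ changes both the empirical mean and the expectation of $f(y_i)V_i$ by $o(1)$. Fix $(J,\mathbf u)$ and define

$$Z=\sup_{\mathbf x}\frac1m\sum_i\big(f(y_i)\bar V_i-\mathbb E[f(y_i)\bar V_i]\big),$$

where $\mathbf x$ ranges over the unit vectors supported on $J$.

Let $\Lambda$ be the Lipschitz constant of $z\mapsto f(|z|^2)$. Gaussian symmetrization and the Sudakov–Fernique inequality [17] give, with independent $\xi_i\sim\mathcal{CN}(0,1)$,

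$$\mathbb EZ\le\frac{C\Lambda}m\,\mathbb E\Big\|\sum_i\xi_i\bar V_i\,\mathbf a_{i,J}\Big\|_2\le C\Lambda\sqrt{\frac{\mathbb E[V_1^2\|\mathbf a_{1,J}\|_2^2]}m}\le\frac{C\Lambda k}{\sqrt m}=o(1).$$

The centered summands are bounded by $B=2\|f\|_\infty U_2=o(k)$. By (12), their variances are at most

$$s^2=\big(\sqrt{2k}\,\|f\|_2+C\|f\|_\infty\big)^2=2k\|f\|_2^2+o(k).$$

Bousquet's inequality [18] states that, with probability at least $1-e^{-t}$,

$$Z\le\mathbb EZ+\sqrt{\frac{2t(s^2+2B\,\mathbb EZ)}m}+\frac{Bt}{3m}.$$

Take $t=\log\mathcal N+k$ and apply a union bound. Together with (4) and the symmetry $\mathbf u\mapsto-\mathbf u$, this proves (11). ∎

### B. Proof of Lemma 2

We use the following form of the spread theorem [13]. Suppose that a random $\ell$-element subset $S$ of a finite set $X$ satisfies $\mathbb P(J\subseteq S)\le p^{|J|}$ for every $J\subseteq X$. There is an absolute constant $K$ such that, for large $\ell$, a uniform random subset of $X$ of size at least $Kp|X|\log\ell$ contains a possible value of $S$ with probability at least $1/2$.

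Let $\psi\le D^\ell$ be a density of $\nu$ with respect to $\gamma^{\otimes\ell}$ that vanishes outside $\mathcal G$. Draw $N$ independent points from $\gamma$. Give each ordered tuple of distinct indices the weight $\psi$, evaluated at the corresponding points.

Keep $\ell$ and $D$ fixed, and let $N\to\infty$. Hoeffding's inequality for bounded U-statistics and a union bound over polynomially many events show that, with probability tending to one:

- the total weight is at least $N^\ell/2$;
- for every assignment of $j\ge1$ distinct indices to $j$ positions, the tuples extending it have total weight at most $2D^jN^{\ell-j}$.

For the second statement, we condition on the assigned points and use the bound on the marginal density.

A set of $j$ indices can be assigned to positions in at most $\ell^j$ ways. The normalized weights therefore satisfy the spread condition with $p=4\ell D/N$. With probability at least $1/2-o(1)$, a uniform subsample of size $\lceil4K\ell D\log\ell\rceil$ contains a tuple of positive weight. Unconditionally, this subsample consists of independent points from $\gamma$. ∎

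## Appendix B: Proofs of the Remaining Results

### A. Proof of Theorem 4

**Step 1: Uniform estimates.** The standard operator-norm bound for Gaussian matrices [17] and a union bound give, with high probability,

$$\sum_{i\in I}y_i\le C_1(k\lambda+|I|\log m)$$

for all row sets $I$ and all $2k$-sparse unit vectors. Put $\tau=C_1\log m=O(\log k)$. Taking $I=\{i:y_i>\tau\}$ yields

$$\sum_i(y_i-\tau)_+\le C_1k\lambda.\tag{20}$$

Write $W_{iJ}=\sum_{j\in J}W_{ij}$. If $|I|\le\sqrt\lambda$ and $|J|\le k$, then $\sum_{i\in I}W_{iJ}$ is a Gamma variable of shape $o(k\lambda)$. For fixed $\zeta>0$, it exceeds $(1+\zeta)k\lambda$ with probability at most $e^{-(1+\zeta-o(1))k\lambda}$. There are $e^{(1+o(1))k\lambda}$ such pairs $(I,J)$. Hence, with high probability, all of them satisfy

$$\sum_{i\in I}W_{iJ}\le(1+o(1))k\lambda.\tag{21}$$

In particular, $\sum_{i\in I}|V_i|\le3k\lambda$ for all such $I$, uniformly over $\mathcal C$. It follows that $\max_i|V_i|\le3k\lambda$, and that fewer than $\sqrt\lambda$ rows have $|V_i|>k\lambda^{3/4}$.

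**Step 2: Reduction to $w_i=y_i-1$.** With high probability, $\max_i|R_i-1|\le C\sqrt{\log n/n}$. The restricted isometry property gives $\hat e=1+o(1)$ uniformly over $2k$-sparse unit vectors. Thus

$$w_i-(y_i-1)=(1-\hat e)+O\big(\sqrt{\log n/n}\big)(1+y_i).$$

Equation (11) with $f\equiv1$ gives $\frac1m\sum_iV_i=O(1)$. By (10), (20) and the bound on $\max_i|V_i|$,

$$\frac1m\sum_i(1+y_i)|V_i|\le(1+\tau)(U_2+1)+\frac{Ck^2\lambda^2}m=O(\sqrt k\log^2n).$$

Since $k\le n^{1-c_0}$, we conclude that

$$\sup_{\mathcal C}\Big|\frac1m\sum_i\big(w_i-(y_i-1)\big)V_i\Big|=o(1).\tag{22}$$

**Step 3: Upper bound.** Assume $\kappa'>0$. Define $M$, $T$ and $\mathbf u$ as in Section IV-D, and put $H=S\setminus M$. Apply (11) to $f(y)=\min\{y,\tau\}-1$. Its Lipschitz constant is $2\sqrt\tau=o(\sqrt m/k)$, and $\beta_f\to1$. Together with (22), this gives

$$0\le\frac1m\sum_iw_iV_i\le-\|\mathbf x_M\|_2^2+\frac1m\sum_i(y_i-\tau)_+V_i+o(1).$$

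By (20), the rows with $V_i\le k\lambda^{3/4}$ contribute at most $Ck^2\lambda^{7/4}/m=o(1)$ to the last sum. For each remaining row, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$(y_i-\tau)_+V_i\le(W_{iH}+W_{iM})(W_{iT}-W_{iM})\le\tfrac14(W_{iH}+W_{iT})^2 .$$

There are fewer than $\sqrt\lambda$ such rows, and $|H\cup T|\le k$. By (21), their total is at most $(\frac14+o(1))k^2\lambda^2$. Hence $\mathcal E_0\le1/(4\kappa')+o(1)$.

**Step 4: The bad signal.** Fix $0<\epsilon<\min\{1,1/(4\kappa')\}$ and put $\vartheta=\epsilon/(1+\epsilon)$. With high probability, each of the intervals $[\lambda-\sqrt\lambda,\lambda]$ and $[\vartheta\lambda-\sqrt\lambda,\vartheta\lambda]$ contains more than $2k$ of the values $W_{1j}$.

Using only the first sensing vector, choose three disjoint index sets:

- $H$, of size $\lfloor(1-\epsilon)k/2\rfloor$, with values in the first interval;
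- $T$, of size $k$, with values in the first interval;
- $M$, of size $k-|H|$, with values in the second interval.

Let $\mathbf x$ be the normalized restriction of $\mathbf a_1$ to $H\cup M$. Then

$$y_1=(\tfrac12+o(1))k\lambda,\qquad k|x_j|^2\to2\vartheta\ \ (j\in M),\qquad \|\mathbf x_M\|_2^2\to\epsilon .$$

Consider the normalized score $\frac km\sum_i(y_i-1)(W_{ij}-1)$, and put $\Gamma_n=k^2\lambda^2/(2m)$. The first row contributes $(1+o(1))\Gamma_n$ on $T$ and $(\vartheta+o(1))\Gamma_n$ on $M$. The other rows are independent of the construction. They contribute mean $(1-1/m)k|x_j|^2$ and variance $O(k^2/m)=o(1)$.

By Chebyshev's and Markov's inequalities, all but $o(k)$ indices therefore have normalized scores

$$(1+o(1))\Gamma_n\ \text{ on }T,\qquad (\vartheta+o(1))\Gamma_n+2\vartheta\ \text{ on }M .$$

Taking the supremum over signs in (22) shows that the same holds for all four rules.

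The first value exceeds the second, because $4\kappa'<1/\epsilon=(1-\vartheta)/\vartheta$. Thus all but $o(k)$ indices of $M$ are missed, and $\mathcal E_0\ge\epsilon-o(1)$ with high probability. ∎

### B. Proof of Theorem 5

Let $\mathbf x=k^{-1/2}\mathbf 1_S$, where $S$ is a uniform random set of size $k$. Fix $S$ and consider one row, with intensity $y$ and squared moduli $\mathbf W=(W_j)_j$.

Expand the Wick product $:\!g^p\bar g^p\!:$ for $g=k^{-1/2}\sum_{j\in S}a_j$. Averaging over the phases of the $a_j$ leaves only the terms in which $a_j$ and $\bar a_j$ have equal degree for every $j$. Hence

$$\mathbb E[L_p(y)\mid\mathbf W]=\sum_{|\mathbf p|=p}\binom p{\mathbf p}k^{-p}\prod_{j\in S}L_{p_j}(W_j).$$

Let $Z_k$ be the average of $k$ independent uniform points on the unit circle. By orthonormality,

$$\mathbb E\big(\mathbb E[L_p(y)\mid\mathbf W]\big)^2=\sum_{|\mathbf p|=p}\binom p{\mathbf p}^2k^{-2p}=\mathbb E|Z_k|^{2p}.$$

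Summing over $p\ge1$ and using (7), we obtain

$$\mathbb E\,\chi^2\big(\mathrm{Law}(y\mid\mathbf W)\,\|\,\mathrm{Exp}(1)\big)=\frac1k+\mathbb E\frac{|Z_k|^4}{1-|Z_k|^2}.\tag{23}$$

The function $(1-|z|^2)^{-2}$ is convex on the unit disc. For $k\ge6$, the variable $Z_k$ is an average of copies of $Z_6$. Therefore

$$\mathbb E(1-|Z_k|^2)^{-2}\le\mathbb E(1-|Z_6|^2)^{-2}.$$

The right side is finite, because $1-|Z_6|^2$ is comparable to the squared distance from a circle of codimension five in the torus. Since $\mathbb E|Z_k|^8=O(k^{-4})$, the Cauchy–Schwarz inequality bounds the last term in (23) by $O(k^{-2})$.

The expected total variation distance between $\mathrm{Law}(y\mid\mathbf W)$ and $\mathrm{Exp}(1)$ is thus at most $(\frac12+o(1))k^{-1/2}$. In each row independently, use a maximal coupling, conditional on $(S,\mathbf W)$, to replace $y$ by $\tilde y\sim\mathrm{Exp}(1)$. Since $m\ge k$, the Chernoff bound shows that at most $m/\sqrt k$ rows change, with high probability.

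Under this coupling, the reported intensities and all the moduli are jointly independent of $S$. The output of a modulus-only rule is therefore independent of $S$. Its expected captured energy is $k/n$, which tends to zero. ∎
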